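# Learning short-range interaction kernels from one particle without the mean-field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the interaction kernel of $N$ diffusing particles when one of them is observed on $[0,T]$. The error bound of Pavliotis and Zanoni for this problem contains a term $N^{-1/2}$, a truncation term that is not known to vanish, and an unspecified constant depending on the truncation order. For short-range potentials we construct an estimator whose error bound has neither term and depends explicitly on the truncation order. The bound is uniform in $N\ge2$, holds in every dimension, and requires neither convexity nor propagation of chaos. The estimator uses the rare excursions of the particle far from the bulk, where it meets the other particles one at a time. For finite-range kernels of smoothness $s$ it converges at the rate $(\log\log T/\log T)^s$, and we prove that no better rate holds uniformly in $N$. We also show that some restriction on the range is necessary.

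## 1 Introduction

Interacting diffusions are standard models of collective phenomena, and their interaction law usually has to be learned from data. If all particles are observed at one large time, the kernel can be recovered by deconvolution [1, 4], with error bounds that involve the Fourier transform of the unknown invariant density. A nonparametric moment method using several mean-field trajectories is given in [6]. If only one particle is tracked, parametric estimators are available from eigenfunction martingales [12], moment identities [13] and, most recently, recursive likelihood maximization [15]. The closest work to ours is that of Pavliotis and Zanoni [14], who expand the kernel in a generalized Fourier series. All of these methods rest on the mean-field limit.

The purpose of this paper is to dispense with that limit. We consider the system in $\mathbb R^d$
$$
dX_t^{(i)}=-\nabla V(X_t^{(i)})\,dt-\frac1N\sum_{j=1}^N\nabla W(X_t^{(i)}-X_t^{(j)})\,dt+\sqrt{2\sigma}\,dB_t^{(i)},\qquad i=1,\dots,N, \tag{1.1}
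$$
with independent Brownian motions and independent initial positions of law $\nu$. We observe $Y_t=X_t^{(1)}$ for $t\in[0,T]$. The quantities $V$, $\sigma>0$ and $N\ge2$ are known; for unknown $N$ see Remark 3.6. Let $\gamma$ be the probability density proportional to $e^{-V/\sigma}$, and let $\operatorname{Ent}$ denote relative entropy.

**Assumption 1.1.**

(i) $V\in C^2(\mathbb R^d)$, and for some $q>1$ and $c_V,C_V>0$,
$$x\cdot\nabla V(x)\ge c_V|x|^q-C_V,\qquad |\nabla V(x)|\le C_V(1+|x|)^{q-1}.$$

(ii) $W$ is even and $\|W\|_{C^3(\mathbb R^d)}\le M$ for a known constant $M$.

(iii) $\operatorname{Ent}(\nu\,|\,\gamma)+\int|x|^{2q}\,d\nu\le M_0$.

**Remark 1.2.** No smallness of $M/\sigma$ is assumed, so the mean-field equation may have several stationary densities $\rho\propto\gamma e^{-W*\rho/\sigma}$. Each is comparable to $\gamma$. Hence our upper bounds in $L^2(\mathbb R^d)$ and our lower bounds in $L^2((-1,1)^d)$ also hold in $L^2(\rho)$.

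The main theorem of [14] states that, for $d=1$ and truncation order $K$,
$$
\mathbb E\|\widehat{W'}-W'\|_{L^2(\rho)}\le C(K)\Big(\frac1{\sqrt T}+\frac1{\sqrt N}\Big)+\delta(K)+\epsilon_\rho(K). \tag{1.2}
$$
Here $\epsilon_\rho(K)$ is the best approximation error and $\delta(K)$ comes from truncating an infinite linear system. The theorem assumes uniform propagation of chaos, a unique stationary state, negative moment bounds for empirical normalizing constants, and invertibility of the truncated system. The growth of $C(K)$ and the convergence $\delta(K)\to0$ are left open, so (1.2) yields no nonparametric rate.

Our approach starts from the following observation. During a time $T$ the particle reaches distances of order $(\log T)^{1/q}$. There it seldom has a neighbor, and the effect of two neighbors is smaller than that of one by a power of $T$, uniformly in $N$. Up to a scalar factor, its mean interaction force there is therefore the convolution of the *known* density $\gamma$ with $\nabla h$, where
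$$
h=N\sigma\big(1-e^{-W/(N\sigma)}\big). \tag{1.3}
$$
The function $h$ is a rescaled Mayer function, and this relation is the first term of the virial expansion. Reading virial coefficients from the dilute part of a trapped gas is familiar in physics [11]. In [1, 4] the tail of the density is used to identify a parametric component, and [1] also works with Laplace transforms.

The contributions of the paper are as follows.

- For potentials of effective range $R$ we prove (Theorem 3.4) that
$$
\mathbb E\|\widehat{\nabla W}-\nabla W\|_{L^2(\mathbb R^d)}\le C\Big(\frac{(\log T)^{1/q}}{R}\Big)^{C_1K}T^{-\theta}+C\epsilon(K)\qquad\text{for all }N\ge2,
$$
where $\theta>0$ and $\epsilon(K)$ is a best approximation error. The terms $N^{-1/2}$ and $\delta(K)$ are absent, and none of the four hypotheses listed after (1.2) is needed.
- For kernels in $H^s$ we obtain the rate $(\log\log T/\log T)^s$ if the range is finite, and $(\log T)^{-s(1-1/q)}$ if $W$ decays like $e^{-\beta|x|^q}$ with $\beta$ large (Corollary 3.5). The estimator does not use $s$. A comparable decay condition, with $q=2$, appears in [1, Corollary 1].
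- For strongly convex polynomial $V$, both rates are optimal among bounds uniform in $N$ (Theorem 4.2).
- For a periodic kernel we show that $\delta(K)\not\to0$ in (1.2), and that no estimator is consistent uniformly in $N$ (Proposition 4.3).

Long-range kernels, such as polynomials, are admitted in (1.2) but are not covered by our upper bounds.

**Outline.** Section 2 introduces the empirical moments, which are analyzed in Section 2.1. Section 3 constructs the estimator, and Section 3.2 proves the error bounds. Section 4 contains the lower bounds, and Section 5 lists open questions.

## 2 Exponential moments in the dilute region

Assumption 1.1 is in force throughout. A constant is *structural* if it depends only on $d,V,\sigma$. The letters $C,c$ denote positive constants that may also depend on $M$, $M_0$ and the parameters of the classes in Corollary 3.5, but never on $N,T,K,R$ or $W$.

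Condition (i) gives, with structural constants,
$$
ce^{-C|x|^q}\le\gamma(x)\le Ce^{-c|x|^q}. \tag{2.1}
$$
For $\Lambda\ge1$ put
$$
L=\Lambda^{1/q},\qquad Z=\Lambda/L=L^{q-1},\qquad \mathcal Z=\{z\in[0,3Z]^d:\ z_1\ge Z\}.
$$
Given $a\in(0,1)$ and $A\ge5$, let $\chi$ be the piecewise linear cutoff equal to $1$ on $[4a,A+1]$ and to $0$ outside $[3a,A+2]$. For $z\in\mathcal Z$ define
$$
\Psi(z)=\int e^{z\cdot x}\gamma(x)\,dx,\qquad \phi_z(x)=\frac{\chi(|x|/L)\,e^{z\cdot x}}{\Psi(z)\gamma(x)},\qquad \mathcal S_z(u)=\int\phi_z(x)\gamma(x)\gamma(x-u)\,dx.
$$

**Lemma 2.1.** *There are structural constants $a,c_0\in(0,1)$, $A\ge5$ and $C_0\ge1$ such that, for all $\Lambda\ge1$ and $z\in\mathcal Z$:*

(i) $\|\phi_z\|_\infty+\operatorname{Lip}(\phi_z)\le Ce^{C_0\Lambda}$;

(ii) $0\le e^{z\cdot u}-\mathcal S_z(u)\le Ce^{-c_0\Lambda}e^{z\cdot u}$ *for* $|u|\le aL$;

(iii) $\gamma(|x|\ge aL)\le Ce^{-c_0\Lambda}$.

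*Proof.* We have $Z\le|z|\le3dZ$. Integrating over the outer half of the unit ball centered at $tLz/|z|$ gives
$$\Psi(z)\ge c\,e^{t\Lambda-C(tL+1)^q}\ge c\,e^{t\Lambda/2}$$
for a small structural $t\in(0,1)$, because $q>1$.

Let $\gamma_z(y)=e^{z\cdot y}\gamma(y)/\Psi(z)$ and $a=t/(60d)$. Then $\gamma_z(|y|\le5aL)\le Ce^{-t\Lambda/4}$. For $|y|\ge AL$ we have $|z||y|\le3dA^{1-q}|y|^q$, so (2.1) gives $\gamma_z(|y|\ge AL)\le Ce^{-\Lambda}$ when $A$ is large. Now
$$\mathcal S_z(u)=e^{z\cdot u}\int\chi(|y+u|/L)\,\gamma_z(y)\,dy,$$
and the cutoff equals one for $5aL\le|y|\le AL$. This proves (ii).

Statement (iii) follows from (2.1), after decreasing $c_0$. Statement (i) follows from (2.1) and the bound on $\nabla V$, since $\phi_z$ vanishes for $|x|>(A+2)L$. ∎

From now on we set
$$
\Lambda=\frac{\log T}{4(C_0+1)},\qquad n=\Big\lceil\frac{c_0\Lambda}8\Big\rceil,\qquad\kappa=\frac Zn,\qquad\text{so that}\quad e^{C_0\Lambda}T^{-1/4}=e^{-\Lambda}. \tag{2.2}
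$$
By (2.1) there is a structural $a'\in(0,a]$ with $\gamma(|x|\ge2a'L)\ge ce^{-n/16}$. Let $\eta=\min\{a'/\sqrt d,\ c_0/(160d)\}$. The following short-range condition is assumed in the rest of Sections 2 and 3.

**Assumption 2.2.** For a given $R$ with $1\le R\le\eta L$, we have $|W|+|\nabla W|+|\nabla^2W|\le MT^{-1/4}$ outside the cube $Q=(-R,R)^d$.

In particular $\Lambda\ge L\ge160R$ and $n\le\Lambda$. Moreover,
$$
\sqrt d\,R\le a'L,\qquad\kappa R\le\tfrac1{20},\qquad|z\cdot u|\le\tfrac14c_0\Lambda\quad(z\in\mathcal Z,\ u\in Q). \tag{2.3}
$$

Write $X_t$ for the whole configuration and $b(\mathbf x)=\frac1N\sum_{j\ge2}\nabla W(x_1-x_j)$. The process
$$
U_t=Y_t-Y_0+\int_0^t\nabla V(Y_s)\,ds=-\int_0^tb(X_s)\,ds+\sqrt{2\sigma}B^{(1)}_t
$$
is observable. Let $J=\lceil T^{3/2}\rceil$, $\tau=T/J$, $t_l=l\tau$ and $\delta_lU=U_{t_{l+1}}-U_{t_l}$. Our empirical moments are
$$
\begin{aligned}
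\widetilde{\mathbb M}_1(z)&=-\frac1T\int_0^T\phi_z(Y_t)\,dU_t\in\mathbb R^d,\qquad\quad
\widetilde{\mathbb M}_0(z)=-\frac{e_1\cdot\widetilde{\mathbb M}_1(z)}{z_1},\\
\widetilde{\mathbb M}_2(z)&=\frac1{T\tau}\sum_{l=0}^{J-2}\phi_z(Y_{t_l})\,\delta_lU\cdot\delta_{l+1}U .
\end{aligned}\tag{2.4}
$$
We shall see that, up to one common random factor, they approximate the Laplace transforms of
$$
f_0=h,\qquad f_1=\nabla h=e^{-W/(N\sigma)}\nabla W,\qquad f_2=\Big(\frac{|\nabla W|^2}N-2\sigma\Delta W\Big)e^{-W/(N\sigma)}.
$$

### 2.1 Convergence analysis for the empirical moments

We first collect some standard facts. Itô's formula for $|x|^{2q}$ shows that (1.1) does not explode and that $\sup_t\mathbb E|X_t^{(i)}|^{2q}\le C$. The drift of each particle is thus bounded in $L^2(\mathbb P)$, and
$$
\mathbb E|X_t^{(i)}-X_s^{(i)}|^2\le C|t-s|\qquad\text{for }|t-s|\le2. \tag{2.5}
$$
Since $W$ is even, $X$ is reversible with respect to
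$$
\mu(d\mathbf x)\propto\exp\Big(-\frac1{N\sigma}\sum_{i<j}W(x_i-x_j)\Big)\prod_i\gamma(x_i)\,d\mathbf x .
$$
Let $\mathcal L$ be its generator and $\mathbb P_\mu$ its stationary law. For bounded $F$, the Feynman–Kac formula and the spectral theorem give
$$
\log\mathbb E_\mu e^{\int_t^{t+S}F(X_r)dr}\le S\sup_{\|f\|_{L^2(\mu)}=1}\int\big(Ff^2-\sigma|\nabla f|^2\big)\,d\mu. \tag{2.6}
$$
Furthermore, $\operatorname{Ent}(\mathbb P|\mathbb P_\mu)=\operatorname{Ent}(\nu^{\otimes N}|\mu)\le N(M_0+M/\sigma)$.

Suppose that path functionals $\Xi_1,\dots,\Xi_m$ satisfy $\mathbb E_\mu\exp(\lambda\sum_l\pm\Xi_l)\le e^{v\lambda^2}$ for all $\lambda>0$ and all choices of signs. Summing over the signs and applying the entropy inequality gives $\lambda\,\mathbb E\sum_l|\Xi_l|\le CN+m\log2+v\lambda^2$. Optimizing in $\lambda$,
$$
\mathbb E\sum_l|\Xi_l|\le C\sqrt{v(N+m)}. \tag{2.7}
$$

For $I\subset\{1,\dots,N\}$, let $\mu_IF$ be the conditional expectation of $F$ under $\mu$ given $(x_k)_{k\notin I}$. The next lemma takes the place of ergodicity and propagation of chaos. Its proof follows the entropy method of Guo, Papanicolaou and Varadhan [7].

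**Lemma 2.3.** *For $|I|\le3$, bounded measurable $F$, $t\ge0$ and $S>0$,*
$$
\mathbb E\Big|\frac1S\int_t^{t+S}(F-\mu_IF)(X_r)\,dr\Big|\le\frac{C\|F\|_\infty}{\sqrt S}.
$$

*Proof.* A density proportional to $e^{-V/\sigma}$, with $V\in C^2$ and $x\cdot\nabla V\ge c|x|$ outside a ball, satisfies a Poincaré inequality [3]. The conditional law of $x_I$ has a density with respect to $\gamma^{\otimes I}$ between $e^{-6M/\sigma}$ and $e^{6M/\sigma}$. It therefore satisfies a Poincaré inequality with a uniform constant $C$.

Put $F^0=F-\mu_IF$. If $\|f\|_{L^2(\mu)}=1$, then
$$
\Big|\int F^0f^2d\mu\Big|=\Big|\int F^0(f-\mu_If)(f+\mu_If)\,d\mu\Big|\le C\|F\|_\infty\|\nabla_If\|_{L^2(\mu)}.
$$
Let $F^0,\dots,F^{N-1}$ be obtained from $F^0$ by cyclic shifts of the particle labels. Each label belongs to at most three shifts of $I$. By the Cauchy–Schwarz inequality,
$$\sum_l\Big|\int F^lf^2d\mu\Big|\le C\|F\|_\infty\sqrt N\,\|\nabla f\|_{L^2(\mu)}.$$
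By (2.6), we may apply (2.7) to $\Xi_l=\int_t^{t+S}F^l(X_r)\,dr$ with $m=N$ and $v=CSN\|F\|_\infty^2$. These $N$ variables have the same law by exchangeability, so $\mathbb E|\Xi_0|\le C\|F\|_\infty\sqrt S$. ∎

Let $D_r(\mathbf x)=\frac1N\#\{k:|x_k|\ge r\}$. The lemma with $I=\{k\}$ gives
$$
\mathbb E\,\frac1S\int_t^{t+S}D_r(X_s)\,ds\le C\big(\gamma(|x|\ge r)+S^{-1/2}\big). \tag{2.8}
$$
Write $\langle F\rangle=\frac1T\int_0^TF(X_t)\,dt$. For $j\ge2$ define
$$
\Phi_j(y)=\frac1{N\sigma}\sum_{k\ne1,j}W(y-x_k),\qquad
\mathcal N_j(\mathbf x)=\iint e^{-\frac{W(x-y)}{N\sigma}-\Phi_j(x)-\Phi_j(y)}\gamma(x)\gamma(y)\,dx\,dy.
$$
The common factor announced above is
$$
\zeta=\frac1N\sum_{j\ge2}\langle\mathcal N_j^{-1}\rangle\in\Big[\tfrac12e^{-2M/\sigma},\,e^{2M/\sigma}\Big].
$$
It is random, and we never need it to concentrate. We write $\Xi\simeq\Xi'$ when $\mathbb E|\Xi-\Xi'|\le Ce^{-c_0\Lambda/2}$.

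**Lemma 2.4.** *Let $z\in\mathcal Z$, and let $g$ be measurable with $|g|\le C$ everywhere and $|g|\le CT^{-1/4}$ outside $Q$. Then*

(i) $\displaystyle\Big\langle\frac1N\sum_{j\ge2}\phi_z(x_1)g(x_1-x_j)\Big\rangle\simeq\zeta\int_Qg(u)e^{-W(u)/(N\sigma)}e^{z\cdot u}\,du$;

(ii) $\big\langle\phi_z(x_1)\,|g(x_1-x_j)|\,|g(x_1-x_k)|\big\rangle\simeq0$ *for distinct $j,k\ge2$.*

*Proof.* By Lemma 2.1(i) and (2.2), replacing $g$ by $g\mathbf 1_Q$ costs at most $Ce^{-\Lambda}$. Each use of Lemma 2.3 below has at most the same cost.

For (i), replace the $j$th summand by its image under $\mu_{\{1,j\}}$, which is
$$
\frac1{\mathcal N_j}\int_Qg(u)e^{-\frac{W(u)}{N\sigma}}\int\phi_z(x)\gamma(x)\gamma(x-u)\,e^{-\Phi_j(x)-\Phi_j(x-u)}\,dx\,du.
$$
Wherever the integrand is nonzero, $|x|$ and $|x-u|$ are at least $2aL$. If $|x_k|<aL$, then $x-x_k$ and $x-u-x_k$ lie outside $Q$. The last exponential is therefore $1+O(D_{aL}+T^{-1/4})$. By Lemma 2.1(ii) and (2.3), the expression above differs from $\mathcal N_j^{-1}\int_Qge^{-W/(N\sigma)}e^{z\cdot u}du$ by at most
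$$
C\big(D_{aL}+T^{-1/4}+e^{-c_0\Lambda}\big)L^de^{c_0\Lambda/4}.
$$
Averaging in time and using (2.8) and Lemma 2.1(iii) proves (i).

For (ii), apply Lemma 2.3 with $I=\{1,j,k\}$. The conditional expectation is at most
$$C\gamma(|x|\ge aL)\int_Q\mathcal S_z(u)\,du\le CL^de^{-3c_0\Lambda/4}.\qquad∎$$

**Proposition 2.5.** *For $z\in\mathcal Z$ and $i=0,1,2$, we have $\widetilde{\mathbb M}_i(z)\simeq\zeta\int_Qf_i(u)e^{z\cdot u}\,du$.*

*Proof.* The difference $\widetilde{\mathbb M}_1(z)-\langle\phi_z(x_1)b\rangle$ is a stochastic integral of $L^2$ norm at most $C\|\phi_z\|_\infty T^{-1/2}$. The case $i=1$ thus follows from Lemma 2.4(i) with $g=\nabla W$.

The case $i=0$ follows by integrating by parts in $u_1$. Indeed, $z_1\ge1$ and the boundary term is at most $CR^{d-1}e^{c_0\Lambda/4}T^{-1/4}$.

For $i=2$, let $\mathbb E_l$ denote conditional expectation given the whole system up to time $t_l$. Each summand in (2.4) has $L^2$ norm at most $C\tau\|\phi_z\|_\infty$. After centering by $\mathbb E_l$, summands whose indices have the same parity are orthogonal. Replacing each summand by its conditional expectation therefore costs at most $C\|\phi_z\|_\infty\sqrt J/T\le Ce^{-\Lambda}$.

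With $b_t=b(X_t)$ we have
$$
\mathbb E_l[\delta_lU\cdot\delta_{l+1}U]=-\int_{t_{l+1}}^{t_{l+2}}\mathbb E_l[\delta_lU\cdot b_t]\,dt.
$$
For $t$ in this interval, Itô's formula for $b$ and the Itô isometry give
$$
-\mathbb E_l[\delta_lU\cdot b_t]=\mathbb E_l\int_{t_l}^{t_{l+1}}\big(b_s\cdot b_t-2\sigma\operatorname{div}_{x_1}b(X_s)\big)ds-\sqrt{2\sigma}\,\mathbb E_l\Big[\delta_lB^{(1)}\cdot\int_{t_l}^t\mathcal Lb(X_s)\,ds\Big].
$$
Since $\|W\|_{C^3}\le M$, we have $\mathbb E|\mathcal Lb(X_s)|^2\le C$. The last term is therefore $O(\tau^{3/2})$ in $L^1$.

Put $\Gamma=|b|^2-2\sigma\operatorname{div}_{x_1}b$. Both $b$ and $\operatorname{div}_{x_1}b$ are bounded, and their increments are at most $C(|x_1-x_1'|+\frac1N\sum_j|x_j-x_j'|)$. By (2.5),
$$\mathbb E_l[\delta_lU\cdot\delta_{l+1}U]=\tau^2\,\Gamma(X_{t_l})+O(\tau^{5/2})\quad\text{in }L^1.$$
We are left with the Riemann sum $J^{-1}\sum_{l\le J-2}\phi_z(Y_{t_l})\Gamma(X_{t_l})$. By (2.5) and Lemma 2.1(i), the last remainder and the Riemann sum error together contribute at most $Ce^{C_0\Lambda}\sqrt\tau\le Ce^{-\Lambda}$. Hence $\widetilde{\mathbb M}_2(z)\simeq\langle\phi_z(x_1)\Gamma\rangle$. Finally,
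$$
\Gamma=\frac1N\sum_{j\ge2}\Big(\frac{|\nabla W|^2}N-2\sigma\Delta W\Big)(x_1-x_j)+\frac1{N^2}\sum_{\substack{j,k\ge2\\j\ne k}}\nabla W(x_1-x_j)\cdot\nabla W(x_1-x_k),
$$
and the two parts of Lemma 2.4 apply to the two sums. ∎

## 3 Method of moments for a finite system

We now turn the moments into Fourier coefficients. For $1\le K\le n$, let $\mathcal E_K$ be the span of the functions $e^{\kappa m\cdot u}$, $m\in\{0,\dots,K\}^d$, restricted to $Q$ and extended by zero. Let $\{\psi_k\}$ be the orthonormal basis obtained from them by the Gram–Schmidt procedure. Denote by $\Pi_K$ the orthogonal projection of $L^2(\mathbb R^d)$ onto $\mathcal E_K$. The best approximation error is
$$
\epsilon(K)=\|h-\Pi_Kh\|_{L^2(\mathbb R^d)}+\|\nabla h-\Pi_K\nabla h\|_{L^2(\mathbb R^d)}.
$$

The exponents $\kappa m$ need not belong to $\mathcal Z$. We move them there with the multiplier
$$
\Upsilon(u)=\sum_{j=n}^{2n}\binom{2n}jv^j(1-v)^{2n-j},\qquad v=e^{\kappa u_1},
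$$
which is close to one on $Q$. For $P\in\mathcal E_K$ we have $\Upsilon P=\sum_mp_me^{\kappa m\cdot u}$ with every $\kappa m\in\mathcal Z$. We may thus define
$$
\widetilde{\mathbb M}_i[P]=\sum_mp_m\widetilde{\mathbb M}_i(\kappa m),\qquad\widetilde f_i=\sum_k\widetilde{\mathbb M}_i[\psi_k]\,\psi_k. \tag{3.1}
$$
The functions $\widetilde f_0$ and $\widetilde f_1$ estimate $\zeta h$ and $\zeta\nabla h$. To recover $\nabla W$, note that
$$
\nabla W=\frac{\zeta\nabla h}H,\qquad H=\zeta e^{-W/(N\sigma)}=\zeta-\frac{\zeta h}{N\sigma}.
$$
With $\zeta_*=\frac14e^{-3M/\sigma}$ we have $\zeta\in[\zeta_*,1/\zeta_*]$ and $2\zeta_*\le H\le C$. Given an estimator $\widehat\zeta$ of $\zeta$, we set
$$
\widehat{\nabla W}=\frac{\widetilde f_1}{\widetilde H_{\widehat\zeta}},\qquad\widetilde H_\xi=\max\Big\{\xi-\frac{\widetilde f_0}{N\sigma},\ \zeta_*\Big\}. \tag{3.2}
$$

### 3.1 Inference of the normalizing factor

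We use two estimators of $\zeta$. The first is meant for small systems and exploits the fact that $\int f_2$ is not linear in $h$. Put
$$
\widetilde{\mathcal I}=\max\{-N\widetilde{\mathbb M}_2[\mathbf 1_Q],0\},\qquad\widetilde\Theta(\xi)=\|\widetilde f_1\widetilde H_\xi^{-1/2}\|_{L^2(Q)}.
$$
Let $\widehat\zeta_1$ be the smallest minimizer of $|\widetilde\Theta(\xi)-\widetilde{\mathcal I}^{1/2}|$ over $\xi\in[\zeta_*,1/\zeta_*]$.

The second is meant for large systems, where the density of pairs is close to the square of the density of single particles. Divide $[0,T]$ into $J'=\lfloor Te^{-n/4}\rfloor$ intervals $I_l=[lS,(l+1)S]$, so that $e^{n/4}\le S\le2e^{n/4}$. With $\mathcal O=\{|x|\ge2a'L\}$, put
$$
\widetilde G_l=\frac1{S\gamma(\mathcal O)}\int_{I_l}\mathbf 1_{\mathcal O}(Y_t)\,dt,\qquad\widehat\zeta_2=\frac1{J'}\sum_{l=0}^{J'-1}\min\{\widetilde G_l,e^{M/\sigma}\}^2.
$$

> **Algorithm 1: Estimation of $\nabla W$.**
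>
> **Input:** the trajectory $(Y_t)_{t\le T}$ and $V,\sigma,N,M,R,K$.
>
> 1. Compute the moments (2.4) for $z\in\mathcal Z\cap\kappa\mathbb Z^d$.
> 2. Form $\widetilde f_0$ and $\widetilde f_1$ by (3.1).
> 3. Set $\widehat\zeta=\widehat\zeta_1$ if $N\le e^{n/2}$, and $\widehat\zeta=\widehat\zeta_2$ otherwise.
>
> **Output:** the estimator (3.2).

### 3.2 Convergence analysis for the kernel estimator

We bound in turn the error
$$\mathcal R=\|\widetilde f_0-\zeta h\|_{L^2(\mathbb R^d)}+\|\widetilde f_1-\zeta\nabla h\|_{L^2(\mathbb R^d)}$$
and the errors of $\widehat\zeta_1$ and $\widehat\zeta_2$. For a linear combination $P$ of exponentials, let $|P|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

**Lemma 3.1.** *For $P\in\mathcal E_K$ and $i=0,1,2$,*
$$
\mathbb E\Big|\widetilde{\mathbb M}_i[P]-\zeta\int_Qf_iP\Big|\le Ce^{-n}\big(|P|_1+\|P\|_{L^1(Q)}\big). \tag{3.3}
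$$
*Moreover, $\mathbb E\mathcal R\le C(L/R)^{C_1K}e^{-n/2}+C\epsilon(K)$, where $C_1$ depends only on $d$.*

*Proof.* On $Q$ we have $|v-1|\le1/16$ by (2.3). Since $1-\Upsilon$ consists of the terms $j<n$ in the expansion of $(v+(1-v))^{2n}$,
$$
|1-\Upsilon|\le4^n(17/16)^n16^{-n}\le e^{-n}\quad\text{on }Q.
$$
Also $|\Upsilon|_1\le9^n$. By Proposition 2.5, the mean distance from $\widetilde{\mathbb M}_i[P]$ to $\zeta\int_Qf_i\Upsilon P$ is at most $C9^n|P|_1e^{-c_0\Lambda/2}$. As $c_0\Lambda/2\ge4(n-1)$ and $f_i$ is bounded, (3.3) follows.

Next, each $P\in\mathcal E_K$ is a polynomial of degree at most $K$ in each of the variables
$$
w_j=\frac{e^{\kappa u_j}-\cosh\kappa R}{\sinh\kappa R}\in(-1,1). \tag{3.4}
$$
We have $1/(2R)\le dw_j/du_j\le2/R$ and $|w_j|_1\le3/(\kappa R)\le3L/R$. Expand $P$ in products of orthonormal Legendre polynomials in $w$. The coefficients are at most $2^{d/2}\|P\|_{L^2(Q)}$. The monomial coefficients of a Legendre polynomial of degree at most $K$ have absolute sum at most $C^K$, with an absolute constant. Since $L/R\ge160$, this gives
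$$|P|_1\le(L/R)^{C_1K}\|P\|_{L^2(Q)}.$$
Apply (3.3) to the $(K+1)^d$ basis functions, and use $\|\psi_k\|_{L^1}\le(2R)^{d/2}$ and $(K+1)^dR^{d/2}\le Ce^{n/2}$. This bounds $\mathbb E\|\widetilde f_i-\zeta\Pi_Kf_i\|_{L^2}$ by $C(L/R)^{C_1K}e^{-n/2}$, and the claim follows. ∎

**Lemma 3.2.** *We have $\|\nabla W\|_{L^2(Q)}\,\mathbb E|\widehat\zeta_1-\zeta|\le C\,\mathbb E\mathcal R+C(NR^de^{-n})^{1/2}$.*

*Proof.* For $\xi\in[\zeta_*,1/\zeta_*]$ let
$$H_\xi=\max\{H+\xi-\zeta,\zeta_*\},\qquad\Theta(\xi)=\|HH_\xi^{-1/2}\nabla W\|_{L^2(Q)}.$$
Since $|\widetilde H_\xi-H_\xi|\le|\widetilde f_0-\zeta h|/(N\sigma)$ and $H\nabla W=\zeta\nabla h$ is bounded, we have $\sup_\xi|\widetilde\Theta-\Theta|\le C\mathcal R$.

The function $H_\xi-H$ has the sign of $\xi-\zeta$, and its modulus is at least $\min\{|\xi-\zeta|,\zeta_*\}\ge c|\xi-\zeta|$. Therefore
$$
|\Theta(\xi)^2-\Theta(\zeta)^2|=\int_Q\frac{H|H_\xi-H|}{H_\xi}|\nabla W|^2\ge c|\xi-\zeta|\,\|\nabla W\|_{L^2(Q)}^2.
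$$
Because $\Theta\le C\|\nabla W\|_{L^2(Q)}$, the definition of $\widehat\zeta_1$ as a minimizer gives
$$
c|\widehat\zeta_1-\zeta|\,\|\nabla W\|_{L^2(Q)}\le|\Theta(\widehat\zeta_1)-\Theta(\zeta)|\le C\mathcal R+2|\widetilde{\mathcal I}-\Theta(\zeta)^2|^{1/2}.
$$
Integrating the Laplacian in $f_2$ by parts, we find
$$
-N\zeta\int_Qf_2=\int_QH|\nabla W|^2+O(NR^{d-1}T^{-1/4}).
$$
The integral on the right equals $\Theta(\zeta)^2$. By (3.3) with $P=\mathbf 1_Q$, we get $\mathbb E|\widetilde{\mathcal I}-\Theta(\zeta)^2|\le CNR^de^{-n}$. Jensen's inequality completes the proof. ∎

**Lemma 3.3.** *There is a structural $\theta_0>0$ such that $\mathbb E|\widehat\zeta_2-\zeta|\le C(T^{-\theta_0}+e^{n/8}N^{-1/2})$.*

*Proof.* Define
$$
\Phi(y)=\frac1{N\sigma}\sum_{k=1}^NW(y-x_k),\qquad G(\mathbf x)=\Big(\int e^{-\Phi}\gamma\Big)^{-1}\le e^{M/\sigma},\qquad\overline G_l=\frac1S\int_{I_l}G(X_t)\,dt.
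$$
Removing one or two particles changes $\Phi$ by $O(1/N)$. Hence $\mathcal N_j^{-1}=G^2+O(1/N)$ and $\zeta=\langle G^2\rangle+O(1/N)$.

On $\mathcal O$ we have $|\Phi|\le C(D_{a'L}+T^{-1/4})$ by (2.3), so
$$
\frac{\mu_{\{1\}}[\mathbf 1_{\mathcal O}(x_1)]}{\gamma(\mathcal O)}=G+O\big(D_{a'L}+T^{-1/4}+N^{-1}\big).
$$
Lemma 2.3, (2.8) and (2.1) yield, for some structural $\theta_0\in(0,1/4]$,
$$
\mathbb E|\widetilde G_l-\overline G_l|\le C\big(e^{n/16}S^{-1/2}+\gamma(|x|\ge a'L)+T^{-1/4}+N^{-1}\big)\le C(T^{-\theta_0}+N^{-1}).
$$
Put $\Xi_l(r)=G(X_{lS+r})-G(X_{lS})$. Comparing both $\overline G_l^2$ and the mean of $G^2$ over $I_l$ with $G(X_{lS})^2$, we obtain
$$
\mathbb E|\widehat\zeta_2-\zeta|\le C(T^{-\theta_0}+N^{-1})+C\sup_{0\le r\le S}\frac1{J'}\sum_l\mathbb E|\Xi_l(r)|. \tag{3.5}
$$

For the last term we use the forward–backward decomposition of Lyons and Zheng [8]. Under $\mathbb P_\mu$, apply Itô's formula to $G(X_t)$ and to $G(X_{T-t})$, and subtract. The integrals of $\mathcal LG$ cancel, and for any choice of signs
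$$\sum_l\pm\Xi_l(r)=\tfrac12(\mathcal M-\mathcal M^*).$$
Here $\mathcal M$ and $\mathcal M^*$ are terminal values of continuous martingales started at zero, in the forward and backward filtrations respectively. Since $|\nabla G|^2\le C/N$, their quadratic variations are at most $CT/N$. By the Cauchy–Schwarz inequality, (2.7) applies with $v=CT/N$ and $m=J'$. The last term of (3.5) is thus at most
$$C\big(ST^{-1/2}+(S/N)^{1/2}\big)\le C\big(T^{-1/4}+e^{n/8}N^{-1/2}\big).\qquad∎$$

These estimates combine into our main result.

**Theorem 3.4.** *Under Assumptions 1.1 and 2.2, there are structural constants $\theta,C_1>0$ and a constant $C=C(d,V,\sigma,M,M_0)$ such that, for all $N\ge2$ and $1\le K\le n$, the output of Algorithm 1 satisfies*
$$
\mathbb E\|\widehat{\nabla W}-\nabla W\|_{L^2(\mathbb R^d)}\le C\Big(\frac LR\Big)^{C_1K}T^{-\theta}+C\epsilon(K).
$$

*Proof.* Outside $Q$ the estimator vanishes and $|\nabla W|\le C|\nabla h|$, so this region contributes at most $C\epsilon(K)$. On $Q$,
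$$
\widehat{\nabla W}-\nabla W=\frac{\widetilde f_1-\zeta\nabla h+(H-\widetilde H_{\widehat\zeta})\nabla W}{\widetilde H_{\widehat\zeta}},\qquad|H-\widetilde H_{\widehat\zeta}|\le|\widehat\zeta-\zeta|+\frac{|\widetilde f_0-\zeta h|}{N\sigma}.
$$
The error on $Q$ is therefore at most $C\mathcal R+C|\widehat\zeta-\zeta|\,\|\nabla W\|_{L^2(Q)}$.

If $N\le e^{n/2}$, Lemma 3.2 bounds the expectation of the second term by $C\mathbb E\mathcal R+CR^{d/2}e^{-n/4}$. If $N>e^{n/2}$, Lemma 3.3 bounds it by $CR^{d/2}(T^{-\theta_0}+e^{-n/8})$. Now apply Lemma 3.1. Since $R\le\log T$ and $n$ is at least a structural multiple of $\log T$, the result follows. ∎

To state rates, let $s>0$ and consider potentials that satisfy Assumption 1.1(ii) and $\|W\|_{H^{s+1}(\mathbb R^d)}\le M$. Among them:

- $\mathcal F_s(R_0)$, for $R_0\ge1$, is the class of those that vanish outside $(-R_0,R_0)^d$;
- $\mathcal G_s(\beta)$ is the class of those with $|W|+|\nabla W|+|\nabla^2W|\le Me^{-\beta|x|^q}$.

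Put $\beta_0=(C_0+1)\eta^{-q}$. This threshold does not depend on the strength $M$.

**Corollary 3.5.** *There is a structural $c_*>0$ such that the following holds for every $s>0$ and all sufficiently large $T$.*

(i) *With $R=R_0$ and $K=\lfloor c_*\log T/\log\log T\rfloor$,*
$$
\sup_{N\ge2}\ \sup_{W\in\mathcal F_s(R_0)}\mathbb E\|\widehat{\nabla W}-\nabla W\|_{L^2(\mathbb R^d)}\le C\Big(\frac{\log\log T}{\log T}\Big)^s.
$$

(ii) *If $\beta\ge\beta_0$, then with $R=\eta L$ and $K=\lfloor c_*\log T\rfloor$,*
$$
\sup_{N\ge2}\ \sup_{W\in\mathcal G_s(\beta)}\mathbb E\|\widehat{\nabla W}-\nabla W\|_{L^2(\mathbb R^d)}\le C(\log T)^{-s(1-1/q)}.
$$

*Proof.* Assumption 2.2 holds for large $T$; in case (ii) this is because $e^{-\beta R^q}\le T^{-1/4}$. For small $c_*$ we have $K\le n$ and $(L/R)^{C_1K}\le T^{\theta/2}$ in both cases. It remains to bound $\epsilon(K)$.

For an integer $m\le K$, the distance in $L^2(-1,1)$ from $f$ to the polynomials of degree at most $K$ is bounded by $C_mK^{-m}\|f^{(m)}\|_{L^2}$ [5]. In the variables (3.4),
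$$\partial_{w_j}=\kappa^{-1}\sinh(\kappa R)\,e^{-\kappa u_j}\partial_{u_j},\qquad \kappa^{-1}\sinh(\kappa R)\le2R,\qquad\kappa\le1.$$
On $Q$, the projection $\Pi_K$ is a product of one-dimensional orthogonal projections. Treating one coordinate at a time gives
$$
\|f-\Pi_Kf\|_{L^2(Q)}\le C_m(R/K)^m\|f\|_{H^m(\mathbb R^d)}.
$$
By interpolation the same bound holds with $s$ in place of $m$.

By (1.3), $h$ is the composition of $W$ with a smooth function that vanishes at zero and whose derivatives are bounded on $[-M,M]$ uniformly in $N$. Such compositions preserve bounded sets of $H^{s+1}\cap L^\infty$ [2, Section 2.8], so $\|h\|_{H^{s+1}}\le C$. The contribution to $\epsilon(K)$ from outside $Q$ is zero in case (i), and at most $Ce^{-\beta R^q/2}\le CT^{-1/8}$ in case (ii). Hence $\epsilon(K)\le C(R/K)^s$, which gives both rates. ∎

**Remark 3.6.** The estimator of [14] does not use $N$, and neither do $\widetilde f_1$ and $\widehat\zeta_2$. Suppose, as in the analysis of [14], that $\nu=\rho$ and that $\sup_t\mathbb E|X_t^{(i)}-\overline X_t^{(i)}|\le CN^{-1/2}$ for independent stationary mean-field particles $\overline X^{(i)}$. Then $\mathbb E|\Phi(y)-W*\rho(y)/\sigma|\le CN^{-1/2}$ for all $y$ and at all times, so the last term of (3.5) is at most $CN^{-1/2}$. Also $|\nabla h-\nabla W|\le C|\nabla W|/N$.

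Consequently $\widetilde f_1/\max\{\widehat\zeta_2,\zeta_*\}$ satisfies the bound of Theorem 3.4 with the additional term $C\|\nabla W\|_{L^2}N^{-1/2}$. Unlike in (1.2), the constant in this term does not depend on $K$.

## 4 Lower bounds

In this section $\nu=\gamma$, and $\mathbb P_W$ denotes the law of the observed trajectory of (1.1). We compare it with $\mathbb P_0$ by the usual synchronous coupling, as in [9].

**Lemma 4.1.** *Suppose that $\nabla^2V\ge\alpha I$ with $\alpha>0$, and that $\|\nabla^2W\|_\infty\le\alpha/4$. Put*
$$\varrho^2=\|\nabla W*\gamma\|_\infty^2+\|\nabla W\|_\infty^2/N.$$
*Then, in the norm of $L^2((-1,1)^d)$, every estimator $\widehat f$ satisfies*
$$
\mathbb E_0\|\widehat f\|+\mathbb E_W\|\widehat f-\nabla W\|\ge\tfrac12\|\nabla W\|\,e^{-T\varrho^2/\sigma}.
$$

*Proof.* Let $\overline X$ solve (1.1) with $W=0$ and the same noise and initial data. Its components are independent with law $\gamma$. Conditioning on the first one gives $\|b(\overline X_t)\|_{L^2(\mathbb P)}\le\varrho$.

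Set $e_t=\|X_t^{(1)}-\overline X_t^{(1)}\|_{L^2(\mathbb P)}$. By exchangeability, $\|b(X_t)\|_{L^2(\mathbb P)}\le\varrho+\alpha e_t/2$, and so
$$
\tfrac12(e_t^2)'\le-\alpha e_t^2+e_t(\varrho+\alpha e_t/2).
$$
It follows that $e_t\le2\varrho/\alpha$ and $\|b(X_t)\|_{L^2(\mathbb P)}\le2\varrho$.

The Girsanov transformation that removes the bounded drift $b$ from the first equation gives $Y$ the law $\mathbb P_0$. Relative entropy decreases under taking marginals, so
$$
\operatorname{Ent}(\mathbb P_W|\mathbb P_0)\le\frac1{4\sigma}\int_0^T\mathbb E|b(X_t)|^2dt\le\frac{T\varrho^2}\sigma.
$$
The claim follows from the triangle inequality and the bound $\int\min(d\mathbb P_W,d\mathbb P_0)\ge\frac12e^{-\operatorname{Ent}(\mathbb P_W|\mathbb P_0)}$ [16, Lemma 2.6]. ∎

### 4.1 Optimality of the rates

**Theorem 4.2.** *Let $V$ be a strongly convex polynomial satisfying Assumption 1.1(i), for instance $V=|x|^2/2$. Let $s\ge2$, $R_0\ge1$ and $\beta>0$. For all sufficiently large $T$, all $N\ge T$ and every estimator $\widehat f$, in the norm of $L^2((-1,1)^d)$,*
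$$
\sup_{W\in\mathcal F_s(R_0)}\mathbb E_W\|\widehat f-\nabla W\|\ge c\Big(\frac{\log\log T}{\log T}\Big)^s,\qquad
\sup_{W\in\mathcal G_s(\beta)}\mathbb E_W\|\widehat f-\nabla W\|\ge c(\log T)^{-s(1-1/q)}.
$$

*Proof.* Both classes contain zero. By Lemma 4.1, it suffices to find in each class a potential with $\|\nabla^2W\|_\infty\le\alpha/4$, with $\|\nabla W*\gamma\|_\infty\le T^{-1/2}$, and with $\|\nabla W\|$ of the stated order.

The degree of $V$ equals $q$, which is therefore an even integer. By Young's inequality,
$$
\operatorname{Re}V(x+te_1)\ge c|x|^q-C(1+|t|^q),\qquad x\in\mathbb R^d,\ t\in\mathbb C. \tag{4.1}
$$
The same holds for the polynomial $|x|^q$.

*Finite range.* Let $k=\lceil q\log T/\log\log T\rceil$, fix a nonzero $\varphi\in C_c^\infty(0,1)$, and put
$$w(t)=\sum_{j=0}^{2k-1}a_j\varphi(2k|t|-j).$$
The vectors $(a_j)\in[-1,1]^{2k}$ for which $\int t^iw(t)\,dt=0$ for all $0\le i<k$ form a nonempty polytope. Choose an extreme point. At least $k$ of its coordinates equal $\pm1$. Define
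$$
W(x)=c_1k^{-s-1}w(x_1)\prod_{j\ge2}\varphi(|x_j|).
$$
Then $\|W\|_{C^m}\le C_mc_1k^{m-s-1}$ for every integer $m\geq 0$. For small $c_1>0$, interpolation gives $W\in\mathcal F_s(R_0)$, and the Hessian bound holds. Moreover $\|\nabla W\|\ge ck^{-s}$.

The function $\nabla W$ is orthogonal in $x_1$ to all polynomials of degree less than $k$. Taylor's formula, Cauchy's estimate on a circle of radius $k^{1/q}$, and (4.1) give, for large $T$,
$$
\|\nabla W*\gamma\|_\infty\le C\frac{\|\partial_1^k\gamma\|_\infty}{k!}\le C^kk^{-k/q}\le T^{-1/2}.
$$

*Infinite range.* Take
$$W(x)=c_1\omega^{-s-1}\cos(\omega x_1)e^{-2\beta|x|^q},\qquad\omega=C_2(\log T)^{1-1/q}.$$
For small $c_1$ this potential lies in $\mathcal G_s(\beta)$ and satisfies the Hessian bound, and $\|\nabla W\|\ge c\omega^{-s}$. In $\int\nabla W(u)\gamma(x-u)\,du$, shift the contour $u_1\mapsto u_1\pm\mathrm it$ in the terms containing $e^{\pm\mathrm i\omega u_1}$. By (4.1),
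$$
\|\nabla W*\gamma\|_\infty\le C\inf_{t>0}e^{-\omega t+Ct^q}\le Ce^{-c\omega^{q/(q-1)}}.
$$
This is at most $T^{-1/2}$ when $C_2$ and $T$ are large. ∎

### 4.2 A long-range counterexample

We first recall the quantity $\delta(K)$ of [14]. Let $p_k$ be the orthonormal polynomials of $\rho$, and let $B^{(K)}$ be the matrix with entries $\int p_i\,(p_k*\rho)\,\rho$ for $0\le i,k\le K$. Let $\beta^{(K)}$ and $\theta^{(K)}$ be the vectors of the first $K+1$ coefficients of $W'$ and of $W'*\rho$. As observed after the main theorem of [14],
$$
\delta(K)=2\,\big|(B^{(K)})^{-1}\theta^{(K)}-\beta^{(K)}\big|.
$$
The inverse always exists: $p_k*\rho-p_k$ has degree less than $k$, so $B^{(K)}$ is triangular with unit diagonal.

**Proposition 4.3.** *Let $d=1$, $\sigma=1$,*
$$V(x)=\frac{x^2}2-\log\Big(1+\frac{x^2}4\Big),\qquad W(x)=\frac{\cos(\sqrt5\,x)}{40}.$$
*Then $\rho=\gamma$ is the unique stationary state and propagation of chaos is uniform in time, but $\delta(K)\to2\|W'\|_{L^2(\rho)}>0$. Moreover, no estimator is consistent at both $0$ and $W$ as $T\to\infty$ with $N\ge T$.*

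*Proof.* We have $V''\ge1/2$ and $|W''|\le1/8$, so Lemma 4.1 applies with $\alpha=1/2$. The Fourier transform of $\gamma\propto(4+x^2)e^{-x^2/2}$ is proportional to $(5-\omega^2)e^{-\omega^2/2}$. Hence $W'*\gamma=0$, and $\gamma$ is stationary for the mean-field equation.

The bound $e_t\le2\varrho/\alpha\le CN^{-1/2}$ is uniform propagation of chaos. The same coupling contracts any two mean-field solutions at rate $\alpha/2$, which gives uniqueness. Since $\theta^{(K)}=0$, we have $\delta(K)=2|\beta^{(K)}|\to2\|W'\|_{L^2(\rho)}$. The last assertion follows from Lemma 4.1, because $T\varrho^2\le C$. ∎

## 5 Conclusion

For short-range interactions, the trajectory of one particle determines the kernel at a rate that is uniform in the size of the system. The result holds in any dimension and in the presence of phase transitions, because the proof only requires up to three particles to equilibrate relative to the others. For strongly convex polynomial confinement, Corollary 3.5 and Theorem 4.2 identify the best such rate up to constants.

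Several questions remain. The lower bound is proved only for $N\ge T$, and a faster rate for fixed $N$ is not excluded. The constants $\theta$ and $\beta_0$ were not optimized, and we make no claim about performance at moderate $T$. Finally, Proposition 4.3 shows that the range condition cannot simply be dropped, but we do not know whether slower decay of $W$, or an additional polynomial part, still allows an error bound that is independent of $N$.

## References

1. C. Amorino, D. Belomestny, V. Pilipauskaitė, M. Podolskij, S.-Y. Zhou, *Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs*, arXiv:2401.04667.
2. H. Bahouri, J.-Y. Chemin, R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.
3. D. Bakry, F. Barthe, P. Cattiaux, A. Guillin, *A simple proof of the Poincaré inequality for a large class of probability measures*, Electron. Commun. Probab. 13 (2008), 60–66.
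4. D. Belomestny, V. Pilipauskaitė, M. Podolskij, *Semiparametric estimation of McKean–Vlasov SDEs*, arXiv:2107.00539.
5. C. Canuto, A. Quarteroni, *Approximation results for orthogonal polynomials in Sobolev spaces*, Math. Comp. 38 (1982).
6. F. Comte, V. Genon-Catalot, C. Larédo, *Nonparametric moment method for scalar McKean–Vlasov stochastic differential equations*, ESAIM Probab. Stat. (2025).
7. M. Z. Guo, G. C. Papanicolaou, S. R. S. Varadhan, *Nonlinear diffusion limit for a system with nearest neighbor interactions*, Comm. Math. Phys. 118 (1988).
8. T. J. Lyons, W. Zheng, *A crossing estimate for the canonical process on a Dirichlet space and a tightness result*, Astérisque 157–158 (1988).
9. F. Malrieu, *Logarithmic Sobolev inequalities for some nonlinear PDE's*, Stochastic Process. Appl. 95 (2001).
10. A. Meister, *Deconvolving compactly supported densities*, Math. Methods Statist. 16 (2007). This paper obtains rates of the type in Corollary 3.5(i) for density deconvolution, by extrapolating a transform known on a bounded set. Section 3 uses the same principle.
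11. S. Nascimbène, N. Navon, K. J. Jiang, F. Chevy, C. Salomon, *Exploring the thermodynamics of a universal Fermi gas*, Nature 463 (2010).
12. G. A. Pavliotis, A. Zanoni, *Eigenfunction martingale estimators for interacting particle systems and their mean field limit*, SIAM J. Appl. Dyn. Syst. 21 (2022).
13. G. A. Pavliotis, A. Zanoni, *A method of moments estimator for interacting particle systems and their mean field limit*, SIAM/ASA J. Uncertain. Quantif. 12 (2024).
14. G. A. Pavliotis, A. Zanoni, *A Fourier-based inference method for learning interaction kernels in particle systems*, arXiv:2505.05207.
15. L. Sharrock, N. Kantas, G. A. Pavliotis, *Recursive maximum likelihood estimation for interacting particle systems using virtual particles*, arXiv:2605.00786.
16. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
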